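\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{An Approximation Scheme for Bayesian Bandits\\ with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite horizon Bayesian bandit problem with budgets and arm-dependent feedback delays. Guha, Munagala and P\'al gave a constant factor approximation when the delays are $o(T/\log T)$, where $T$ is the horizon. Later work brought the factor close to $2$.

For the same range of delays we give a polynomial time approximation scheme. It applies to arbitrary priors and budgets whenever the nonzero outcomes of each arm are within a constant ratio of each other, as they are for clicks and conversions with arbitrary bids. For unrestricted outcomes there is a further additive loss, worth a constant number of plays. For \emph{arbitrary} delays the same guarantees hold against the optimum over $(1-\eps)T$ steps. In particular, for outcomes in $[0,1]$ and arbitrary priors, budgets and delays, a policy within $\eps T$ of optimal can be computed in polynomial time.
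\end{abstract}

\section{Introduction}
We consider repeated allocation among uncertain alternatives when the result of each allocation becomes known only later. Such delays were introduced into sequential analysis by Anderson~\cite{Anderson}. They make planning difficult because an arm's state changes while other arms are played, and because the plays of many arms must be interleaved.

Guha, Munagala and P\'al~\cite{GMP} gave the first approximation algorithm for the Bayesian version of the problem. It rounds a linear program over single-arm policies, as do its successors~\cite{GM13,Guha26}. That program has a gap of $2$ even without delays~\cite{GMP}. To approach the optimum we must therefore reproduce some of the ways in which an optimal policy lets the outcomes of one arm influence the plays of another.

\subsection{Problem Statement and a Motivating Example}
There are $n$ independent arms and $T$ steps, with at most one play per step. The outcomes of arm $i$ are i.i.d.\ from an unknown distribution with a known prior. The arm earns the sum of its outcomes up to a budget $B_i$, and each outcome is reported $\delta_i$ steps after the play. We seek a policy with large expected reward.

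\medskip\noindent{\bf Pay per conversion.} Advertiser $i$ pays its bid when an impression converts, until its budget runs out. The conversion rate has an arbitrary prior, and conversions are reported late. Each arm has a single nonzero outcome, but bids and rates may differ by any amount across arms. Rates are typically low, which calls for a multiplicative guarantee.

\subsection{Our Results and Techniques}
The main theorem of~\cite{GMP} is an $O(1)$ approximation for $\delta_i=o(T/\log T)$. Guha and Munagala~\cite{GM13} obtained a factor of $3$ for delays up to $\sqrt T/50$. Recently Guha~\cite{Guha26}, in a model with caps on the numbers of plays, obtained a factor tending to $2$ when the largest delay satisfies $\delta\log\delta=o(T)$. We prove the following for every fixed $\eps>0$.

\begin{itemize}
\item If $\delta_i=o(T/\log T)$ and each arm's nonzero outcomes are within a constant ratio, we compute in polynomial time a policy that earns a $1-\eps$ fraction of the optimum. This holds even against the optimum with instantaneous feedback. For unrestricted outcomes in $[0,1]$ we lose a further additive constant depending only on $\eps$ (Corollary~\ref{cor:short}).
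\item For arbitrary delays the same bounds hold against the optimal delayed policy with horizon $(1-\eps)T$ (Theorem~\ref{thm:main}). With equal horizons and outcomes in $[0,1]$, the loss is at most $\eps T$, with no other assumption (Corollary~\ref{cor:add}).
\end{itemize}

We do not remove the additive term for unrestricted outcomes, or the shorter benchmark horizon in the multiplicative bound for long delays. The dependence of the running time on $\eps$ is enormous.

The proof reduces the problem to a game with a constant number of stages. An arm with a long delay reports nothing about a play during the stage of that play. An arm with large outcomes rarely reports anything but zero. The difficult arms have short delays and small outcomes, since the optimum may react to them at every step. We finish exploring such an arm as soon as it has a noticeable chance of mattering. We then show that the joint effect of the remaining arms can be reproduced by independent single-arm policies that respect the delays. Random offsets let these policies share one schedule with almost no lost time.

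\subsection{Other Related Work}
From~\cite{GMP} we take the accounting of reward conditional on the hidden distribution, and the device of playing early and storing the outcomes. See also the doubling policies of~\cite{GM13}. Policies with few adaptive stages and Poisson approximation underlie the approximation schemes for stochastic knapsack and related problems~\cite{BGK,LY,FLX}. There an item is resolved by one decision, whereas an arm may be revisited many times. We also use the shifting technique~\cite{HM}, random initial offsets as in packet routing~\cite{LMR}, and the stopping argument of Lenglart~\cite{Lenglart}. Regret bounds under delays~\cite{JGS,WW} compare against the best arm, and are informative when $n$ is small relative to $T$.

\section{Preliminaries}
Arm $i$ has a hidden parameter $\theta_i$. Given $\theta_i$, its outcomes $X_{i1},X_{i2},\dots\ge0$ are i.i.d. Its first $k$ plays earn $\min\{B_i,X_{i1}+\dots+X_{ik}\}$, where $0<B_i\le\infty$. The outcome of a play at step $t$ can be read at the end of step $t+\delta_i$. A policy may idle. Let $b_i$ be the smaller of $B_i$ and the largest possible outcome of arm $i$.

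\medskip\noindent{\bf Input.} As in~\cite{GMP}, each arm is given as a DAG $\mathcal S_i$ of depth $T$, with outcomes and their probabilities on the edges. A state determines its depth, the posterior and the remaining budget. Polynomial time means polynomial in $T$ and the size of these DAGs. Let $g(u,k)$ be the expected reward of the next $k$ plays from state $u$, where plays beyond depth $T$ earn nothing. Let $r(u)=g(u,1)$.

\medskip\noindent{\bf Truncation.} Let $\mu_{ik}$ be the expected reward of play $k$ of arm $i$, given $\theta_i$ and the earlier outcomes. It is nonincreasing in $k$, since the remaining budget only falls. Thus $g(u,\cdot)$ is concave. If a policy plays the arm $N_i$ times, play $k$ contributes $\E[\mu_{ik}\one_{N_i\ge k}]$, which is also nonincreasing. So the first $k$ plays carry at least a $k/T$ fraction of the arm's expected reward. This is a form of the Truncation Theorem of~\cite{GMP}.

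\medskip\noindent{\bf Storing and faking.} A policy may play early and leave the outcome unread until it is needed. It may also stop playing an arm and \emph{fake} the later outcomes by sampling from the posterior. Neither changes the law of a run that it is simulating.

\medskip\noindent{\bf Conventions.} For bounded $T$, exhaustive search is exact and takes polynomial time. So we assume that $T$ exceeds any constant we need, and we ignore the rounding of constant fractions of $T$ to integers. The notation $O(\cdot)$ hides only absolute constants.

We use the standard coupling of Le Cam~\cite{LeCam}. If disjoint events have probabilities $q_\tau$, their indicators can be coupled with independent Poisson variables of means $q_\tau$ so that they disagree with probability at most $(\sum_\tau q_\tau)^2$.

\section{A Truncation Theorem for Global Policies}
Cutting off the last steps of a policy over many arms can destroy most of its reward. Without delays, however, a modified policy can save time at small cost. Let $\OPT_0(T)$ be the optimum with no delays.

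\begin{theorem}\label{thm:trunc}
For every $\eps>0$ there is $\eps'>0$ such that $\OPT_0((1-\eps')T)\ge(1-\eps)\OPT_0(T)$ for all instances with $T$ large enough in terms of $\eps$.
\end{theorem}
\begin{proof}
Let $x$ be a small constant multiple of $\eps$. Take an optimal policy, and credit arm $i$ with $\sum_{k\le N_i}\mu_{ik}$. For some integer $0\le j\le 1/x$, the arms with $x^{5j+5}T<N_i\le x^{5j}T$ receive at most an $x$ fraction of the expected credit. Put $s=x^{5j+1}T$ and $m=x^4s$.

Simulate the policy, but in its last $s$ steps fake every play whose index on its arm exceeds $m$. Faked plays take no time. Arms with $N_i\le m$ lose nothing. Arms with $N_i>x^{5j}T$ lose at most their last $s$ plays, and hence at most an $x$ fraction of their credit. The surviving plays therefore carry at least a $1-2x$ fraction of the expected reward.

In addition, fake each arm from the start with probability $x$, independently. Condition on the simulated run and on a given arm not being chosen. The number of real plays in the last $s$ steps has mean at most $(1-x)s+m$ and variance at most $ms$. It exceeds $(1-x/2)s$ with probability at most $16x^2$. So, given the simulated run, each surviving play is really made within $T-xs/2$ steps with probability $1-O(x)$. Summing $r(u)$ over these plays proves the theorem.
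\end{proof}

\section{An Approximation Scheme under Delayed Feedback}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ and $\rho\ge1$ there are a constant $c>0$ and a polynomial time algorithm with the following property. Put $\delta'_i=0$ if $\delta_i\le cT/\log T$, and $\delta_i'=\delta_i$ otherwise. Let $\OPT'$ be the optimum with delays $\delta'_i$ and horizon $(1-\eps)T$. Suppose that each arm $i$ satisfies at least one of the following:
\begin{enumerate}
\item[(a)] its nonzero outcomes are within a factor $\rho$ of each other;
\item[(b)] $b_i\le c\cdot\OPT'$;
\item[(c)] $\delta_i\ge T/\rho$.
\end{enumerate}
Then the algorithm outputs a randomized policy for delays $\delta_i$ and horizon $T$ with expected reward at least $(1-\eps)\OPT'$. Without these conditions, the reward is at least $(1-\eps)\OPT'-\max_ib_i/c$.
\end{theorem}

The last claim follows from the first, since the bound is negative if (b) fails for some arm.

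\begin{corollary}\label{cor:short}
For every $\eps$ and $\rho$ there is $c>0$ such that, if all $\delta_i\le cT/\log T$, a policy with reward at least $(1-\eps)\OPT_0(T)-\max_ib_i/c$ can be computed in polynomial time. If all arms satisfy (a), the additive term is absent.
\end{corollary}
\begin{proof}
Take $\eps'\le\eps/2$ from Theorem~\ref{thm:trunc} with accuracy $\eps/2$. Apply Theorem~\ref{thm:main} with $\eps'$.
\end{proof}

\begin{corollary}\label{cor:add}
For outcomes in $[0,1]$, arbitrary priors, budgets and delays, and every fixed $\eps$, a policy within $\eps T$ of optimal can be computed in polynomial time.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps/3$. Shortening the horizon loses at most $\eps T/3$. So does the factor $1-\eps/3$, and so does the additive term once $T$ is large.
\end{proof}

The proof of Theorem~\ref{thm:main} has five steps. We sort the arms into three kinds (Step 1) and tame rare large rewards (Step 2). We describe the arms with short delays and small outcomes by a tree of constant size (Step 3). We then show that a short game built on this tree is almost as valuable as the optimum (Step 4). Finally we execute a strategy for the game as a feasible policy (Step 5).

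\subsection{Step 1: Fixing the Scale and Sorting the Arms}
Let $T_0=(1-\eps)T$ and $T_1=(1-\eps/2)T$. Let $\mathcal C_i$ consist of the randomized single-arm policies that make at most $T$ plays in at most $\lceil T_1/(\delta'_i+1)\rceil$ batches. The size of a batch may depend on the outcomes of earlier batches. Write $R(P)$ and $N(P)$ for the expected reward and number of plays of $P$. The program
\[
\max\Big\{\sum_iR(P_i)\ :\ P_i\in\mathcal C_i,\ \sum_iN(P_i)\le T\Big\}
\]
is an LP of polynomial size, with a variable for each arm, batch number, state and batch size. Rescale the rewards so that its value is $1$. (If its value is $0$, there is nothing to prove.) Put $s_i=\max_{P\in\mathcal C_i}\{R(P)-N(P)/T\}$.

\begin{lemma}\label{lem:scale}
We have $\sum_is_i\le1$. Every policy with delays $\delta_i'$ and horizon $T_1$ earns at most $1$. A policy with delays $\delta_i$ and horizon $T$ that earns at least $\eps^2/1024$ can be computed in polynomial time.
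\end{lemma}
\begin{proof}
By duality, $1=\lambda T+\sum_i\max_P\{R(P)-\lambda N(P)\}$ for some $\lambda\ge0$. The maxima are nonnegative, so $\lambda\le1/T$, which gives the first claim. For the second, group the plays of arm $i$ by periods of $\delta'_i+1$ steps, and regard the other arms as private randomness. This gives a policy in $\mathcal C_i$.

For the third, truncate each LP policy at $\eps T/16$ plays and keep it with probability $\eps/32$. Run the kept policies together, idling only when none has a play ready. An arm with $\delta'_i=0<\delta_i$ fetches its outcomes in blocks of doubling size, which at most doubles its plays. Each arm waits for feedback for at most $T_1$ steps and makes at most $\eps T/8$ plays. With probability at least $1/2$, independently of this arm, the others make at most $\eps T/8$ plays. The arm then finishes in time. The reward is at least $(\eps/16)(\eps/32)/2$.
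\end{proof}

Let $\alpha$ be much smaller than $\eps^3$. \emph{It suffices to earn $\OPT'-O(\alpha)$.} Indeed, using the policy of Lemma~\ref{lem:scale} instead with probability $\eps$ then yields at least $(1-\eps)\OPT'$.

We use constants
\[
\eps,\ 1/\rho\ \gg\ \alpha\gg\beta\gg\xi\gg\gamma\gg 1/K\gg D/T\gg\iota\gg p\gg 1/f\gg\eta\gg\beta',
\]
where each is sufficiently small in terms of those to its left. Put
\[
L=\alpha^{-2},\qquad C=L^2/\alpha,\qquad m=\eta T,\qquad H=T_0/D+2K+2 .
\]
Fix a sequence $\beta_0>\beta_1>\dots>\beta_{\lceil1/\alpha\rceil}$ in which every consecutive pair can serve as $(\beta,\beta')$. Choose one such pair uniformly at random. Take $c$ below the last term, and small enough that $cT/\log T<1$ for the bounded horizons $T\ge2$ handled by exhaustive search.

Delete every arm for which $\delta_i/T$ or $b_i$ lies in $(\beta',\beta]$. Each arm is deleted with probability at most $2\alpha$. The optimum can fake these arms, losing at most $2\alpha$ on average. Below, $\OPT'$ refers to the remaining arms, which are of three kinds:
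\begin{itemize}
\item \emph{slow} arms have $\delta_i>\beta T$;
\item \emph{lumpy} arms have $\delta_i\le\beta'T$ and $b_i>\beta$;
\item \emph{smooth} arms have $\delta_i\le\beta'T$ and $b_i\le\beta'$.
\end{itemize}
A lumpy arm satisfies neither (b) nor (c), so it satisfies (a).

\subsection{Step 2: Booked Runs}
The optimum may draw its value from very rare events, so we cannot yet neglect small failure probabilities. We change the accounting to allow this.

A state $u$ is \emph{rich} if $g(u,T)\ge L$. No root is rich, because the LP has value $1$. A state is \emph{terminal} if it is rich, or its budget is spent, or it belongs to a smooth arm and has depth $m$.

The \emph{items} of a terminal state $u$ that is not rich are the positive increments $g(u,k)-g(u,k-1)$. Items worth more than $L/(\alpha T)$ are \emph{premium}, and there are fewer than $\alpha T$ of them. The other items are \emph{stock}. Define the \emph{settlement}
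\[
\ell(u,a)=\begin{cases}g(u,a)&\text{if $u$ is rich,}\\ \text{the total value of the premium items}&\text{if $u$ is terminal and not rich,}\\0&\text{otherwise.}\end{cases}
\]

\begin{definition}
A \emph{booked run} makes at most one play in each of $T_1$ steps. It reads each arm's outcomes in order, no earlier than $\delta'_i$ permits, and never past a terminal state. Readings of smooth arms take place before step $T_1$. Its decisions depend only on what it has read and on private randomness.

Before reading the outcome of a play at the end of step $t$, the run declares an \emph{allowance}
\[
a\le(\text{number of later plays of this arm already made})+\max\{0,T_1-t\}.
\]
If the reading leads from $u$ to $v$, the run \emph{books} $r(u)+\ell(v,a)$. The \emph{credit} of the reading is the expectation of this amount given $u$ and $a$. Each play of a smooth arm beyond depth $m$ also lets the run book one new stock item of that arm, once its terminal state has been read. The credit of an item is its value.
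\end{definition}

A settlement can be backed by \emph{settlement plays}. For a rich state these are the plays, among the next $a$, that have not yet been made. Otherwise there is one play per premium item. By concavity of $g$, a settlement of value $\ell$ needs at most $T\ell/L$ plays. With these plays added, an arm earns at least its bookings in expectation. This is because outcomes past a terminal state are never read, and any $k$ items are worth at most $g(u,k)$.

The next inequality will be used twice.

\begin{lemma}\label{lem:tail}
Consider a process with boundedly many moves and a number $w_i\in[0,\zeta]$ for each arm. Each move has a gain $x\ge0$ and a cost $h\ge0$, both known beforehand. It changes a single $w_i$ to a value of conditional mean at most $w_i-x+h$. Let $\Gamma$ and $\Psi$ be the total gain and cost, and let $W_0$ and $W$ be the initial and final values of $\sum_iw_i$. Then for $\lambda>0$,
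\[
\E\exp\Big(\lambda\Big[\frac{\Gamma+W}{1+\lambda\zeta}-\Psi\Big]\Big)\le e^{\lambda W_0}.
\]
\end{lemma}
\begin{proof}
A move multiplies $1+\lambda w_i$, in expectation, by at most
\[
\exp\frac{\lambda(h-x)}{1+\lambda w_i}\le\exp\Big(\lambda h-\frac{\lambda x}{1+\lambda\zeta}\Big).
\]
So $\exp(\lambda\Gamma/(1+\lambda\zeta)-\lambda\Psi)\prod_i(1+\lambda w_i)$ is a supermartingale. Now use $e^{y/(1+y)}\le1+y\le e^y$.
\end{proof}

\begin{lemma}\label{lem:book}
In a booked run, let $R_i$ be the amount booked on arm $i$ and let $Z$ be the total credit. Then $\E Z=\sum_i\E R_i\le4$ and $\E\min\{Z,L^2\}\ge\E Z-\alpha$. If the run respects the true delays, it yields a policy with horizon $T$ and reward at least $\E Z-O(\alpha)$.
\end{lemma}
\begin{proof}
Let $N_i$ count the plays of arm $i$. Let $w_i$ be the largest expected future increase of $R_i/2-N_i/T$ that a booked run of arm $i$ alone can obtain from the arm's present history. Future bookings from a state $u$ average at most $g(u,T)$, and they vanish once a rich state has been read. Hence $0\le w_i\le L$. Adding settlement plays turns a single-arm booked run into a member of $\mathcal C_i$, with at most $TR_i/L$ extra plays. Hence $w_i\le s_i$ initially.

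The processes $J_i=R_i/2-N_i/T+w_i$ are supermartingales, and summing them gives $\E Z\le4$. Apply Lemma~\ref{lem:tail} with half the credits as gains, a cost of $1/T$ per play, and $\lambda=1/L$. This gives $\E e^{Z/(4L)}\le2$. So $\E\max\{0,Z-L^2\}\le8Le^{-L/4}\le\alpha$.

Only one arm is read at a time, so $\prod_i(1+J_i/2)$ is a nonnegative supermartingale. It starts at most at $\sqrt e$. It ends at least at
\[
\prod_i(1+R_i/4)\big(1-N_i/(2T)\big)\ge\tfrac12\prod_i(1+R_i/4).
\]
Therefore $\sum_{i\ne j}\E[R_iR_j]=O(1)$.

To obtain a policy, make the settlement plays as they arise, stopping the run's clock meanwhile. Consider the bookings made on arm $i$ while the other arms have used at most $\alpha T$ settlement plays. They are backed by plays made by step $T_1+2\alpha T\le T$, and this condition is known before each booking. It holds throughout if $\sum_{j\ne i}R_j\le\alpha L$. The expected loss is thus at most $\sum_{i\ne j}\E[R_iR_j]/(\alpha L)=O(\alpha)$.
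\end{proof}

\begin{lemma}\label{lem:opt}
There is a booked run $\pi$ with $\E Z\ge\OPT'-\alpha$ that plays only in the first $T_0$ steps. It reads outcomes as early as possible, and declares the largest allowance permitted when $T_1$ is replaced by $T_0$.
\end{lemma}
\begin{proof}
Let an optimal policy book as stated. For play $m+k$ of a smooth arm, it books item $k$ if that item is stock. Faking the outcomes past terminal states makes this a booked run and preserves the law of the credits. We compare credits and rewards in the original run.

Up to a terminal state, the terms $r(u)$ account for the reward exactly. After a rich state, the number of plays is at most the allowance, so the settlement covers them. After a spent budget there is no reward.

It remains to treat a smooth arm that passes through a state $u$ at depth $m$, with remaining budget $B$. Truncate its outcomes at $B_i$, so that they lie in $[0,\beta']$. Let $\mu$ be their mean given $\theta_i$, and let $S_k$ be the sum of the $k$ outcomes after depth $m$. These $k$ plays earn $V(k)=\min\{B,S_k\}$, while at least $g(u,k)=\E[V(k)\mid u]$ is booked. The loss is therefore at most
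\begin{equation}\label{eq:loss}
\sum_{i\text{ smooth}}\E\Big[\one_{N_i>m}\max_{k\le T-m}|V(k)-g(u,k)|\Big].
\end{equation}

Put $\kappa=\sqrt{\beta'}$ and $\Delta=\sup_{k\ge0}(|S_k-k\mu|-\kappa k\mu)$. Given $\theta_i$, both processes $\exp([\pm(S_k-k\mu)-\kappa k\mu]/\kappa)$ are supermartingales, since $e^y\le1+y+y^2$ for $|y|\le1$. The maximal inequality gives $\E[\Delta\mid\theta_i]\le2\kappa$. Define $\Delta'$ in the same way from the outcomes after depth $m/2$.

Let $\hat\mu$ be the average of outcomes $m/2+1,\dots,m$, and put $\hat V(k)=\min\{B,k\hat\mu\}$. With $y=\min\{B,k\mu\}$ we have
\[
|V(k)-y|\le\kappa y+\Delta,\qquad|\hat V(k)-y|\le\kappa y+2\Delta'/\eta,\qquad y\le2\big(V(T-m)+\Delta\big).
\]
So $\max_k|V(k)-\hat V(k)|\le4\kappa V(T-m)+2\Delta+2\Delta'/\eta$. Since $\hat V$ depends only on the first $m$ outcomes, Jensen's inequality bounds (\ref{eq:loss}) by twice the same sum with $\hat V(k)$ in place of $g(u,k)$.

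By truncation, $\sum_i\E[\one_{N_i>m}V(T-m)]\le1/\eta$. The event $N_i>m/2$ is independent of $\Delta$ and $\Delta'$ given $\theta_i$, and at most $2/\eta$ arms satisfy it. Hence (\ref{eq:loss}) is $O(\kappa/\eta^2)\le\alpha$.
\end{proof}

\subsection{Step 3: Single-Arm Plans for the Smooth Arms}

\noindent{\bf Tokens.} A stock item of value $v$ has \emph{class} $\lfloor vT/\alpha\rfloor\le L/\alpha^2$. Valuing each item of class $k$ at $k\alpha/T$ loses at most $\alpha$ in any run. For a terminal state, let $z$ be the vector of its numbers of stock items in each class, divided by $T$. The arm's \emph{token} $\hat z$ rounds each coordinate of $z$ randomly, without bias, to a neighboring multiple of $\xi$. There are $d$ possible nonzero tokens, called \emph{types}, where $d$ depends only on $\alpha$ and $\xi$.

To \emph{close} an arm is to read it up to its terminal state and draw its token. Suppose arms are closed in any adaptive order. In each class, $\sum(\hat z-z)$ is a martingale, and its variance is at most $3\xi$ up to the moment when $\sum z$ first reaches $2$. By the maximal inequality, except with probability $O(\xi^{1/3}L/\alpha^2)$,
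\begin{equation}\label{eq:round}
\Big|\min\Big\{1,\sum\hat z\Big\}-\min\Big\{1,\sum z\Big\}\Big|\le\xi^{1/3}\quad\text{in every class and at all times.}
\end{equation}

\medskip\noindent{\bf Hot states.} Each type has a \emph{level}, which starts at $0$ and never decreases. It tracks the expected supply of that type. Let $U$ be the set of types with level below $1/\gamma$. A state $u$ is \emph{hot} if
\[
\Pr[\text{token}\in U\mid u]+\E[\text{credit of closing from $u$ with allowance $T$}]\ge p .
\]
We build a set $I_0$ as follows. While a smooth arm outside $I_0$ has a hot root, put it in $I_0$ and add its token probabilities to the levels. At a root the second term above is at most $2(s_i+\eta)$, because closing and settling takes two batches. Hence
\[
p|I_0|\le d(1/\gamma+1)+2+2\eta|I_0|,
\]
and $|I_0|=O(d/(\gamma p))$. The arms in $I_0$ are closed at the outset. The other smooth arms start \emph{open}.

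\medskip\noindent{\bf Stages.} A stage represents $D$ steps of the benchmark. It will occupy $D'=(1+A_0\alpha)D$ real steps, where $A_0\ge3$ is an absolute constant fixed in Step 5. Stage $j\in\{0,\dots,H\}$ ends at time $t_j=(j+1)D'\le T_1-\eps T/4$. Smooth arms use the allowance $T_1-t_j$ in stage $j$. Stage $0$ only closes $I_0$.

Divide the $D$ steps of each later stage into \emph{slices} of length $\alpha^2D$. For an open arm $i$, also divide them into \emph{rounds} of length $\delta_i'+1$, preceded by a round $0$ of length zero. In a round the arm \emph{orders} any number of its next unread plays, up to depth $m$, and then reads them one by one. It may quit the stage at any moment, in which case its unread orders lapse. It is closed as soon as a reading reaches a hot or terminal state. Since $U$ only shrinks, an open arm is never hot.

The \emph{statistic} of a stage is a vector, summed over the arms, with three kinds of coordinates.
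\begin{itemize}
\item The \emph{load} of a slice counts $1/T$ for each play ordered in a round that starts in the slice.
\item The \emph{hazard} of a type $\tau\in U$ adds, for each reading, the conditional probability that the reading closes the arm with token $\tau$. Types outside $U$ have hazard $0$.
\item The \emph{gain} adds, for each reading, the conditional expectation of its credit together with the credit of the closing it may cause.
\end{itemize}
An open arm orders at most $m$ plays in a stage and is not hot. So its expected future contribution to any one coordinate of any stage is at most $p$.

\medskip\noindent{\bf Trees.} A \emph{label} is a nonnegative vector of this form whose entries are multiples of $\iota$. Its slice loads are at most $\alpha^2D/T+\iota$, and its other entries are at most $C+1$. Each stage will carry a label. After the stage, the hazards of its label are added to the levels.

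Consider rooted trees of depth at most $H$ with labels on the edges. A \emph{branch} is an edge together with the subtree below it. We require that no node has two identical branches. The number of possible branches and the size of every tree are then bounded by a constant $M$ that does not depend on $p$.

A \emph{position} consists of the number $j$ of the last completed stage, the levels, and the states of the open arms. A \emph{plan} for a tree gives each open arm a randomized rule for each edge. The rule uses only the arm's own history along the path to that edge. The tree \emph{fits} a position after stage $j$ if some plan makes the expected statistic of every edge match its label, in every coordinate, to within
\[
e_j=\iota(2-j/H).
\]
The expectation for an edge is taken with the path to it held fixed. Fitting is an LP of polynomial size, with flow variables indexed by arm, edge, round, state, number of unread orders and action.

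Let $\T_j$ be the tree formed by all branches of depth at most $H-j$ that fit the position after stage $j$. It fits too, because plans for different branches do not constrain each other. The algorithm computes only $\T_0$ and a plan for it. The next lemma shows that coordination among the smooth arms achieves nothing that $\T_0$ does not offer.

\begin{lemma}\label{lem:tree}
Drive the open arms through stage $j+1$ by any joint adaptive rule whose statistic rounds down to a label $\sigma$. With probability at least $1-\gamma/H$, the pair $(\sigma,\T_{j+1})$ is a branch at the root of $\T_j$.
\end{lemma}
\begin{proof}
Fix a branch $(\sigma,\T)$ that does not fit the position after stage $j$, and list all its labels in one vector $\mathbf a$. The vectors of expected statistics achievable by plans form a polytope. Its distance from $\mathbf a$ in the maximum norm exceeds $e_j$. So there is $y$ with $\|y\|_1=1$ whose maximum $W_0$ over the polytope satisfies $W_0<y\cdot\mathbf a-e_j$.

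Let $w_i$ be the largest expected future contribution that arm $i$ alone can make to the $y$-weighted statistics of this branch. Then $\sum_iw_i=W_0$ initially, and $0\le w_i\le p$ always. Treat the positively weighted part of each increment of the statistic as a gain, and the negatively weighted part as a cost. The optimality of $w_i$ is then the hypothesis of Lemma~\ref{lem:tail}, with $\zeta=p$.

Suppose that the realized pair is $(\sigma,\T)$. Then the statistic is within $\iota\le e_{j+1}$ of $\sigma$, and $\T$ fits the new position. Hence
\[
\Gamma-\Psi+W\ge y\cdot\mathbf a-e_{j+1}>W_0+\iota/H .
\]
Also $W_0\le C+1$ and $\Psi\le C+2$. Taking $\lambda=p^{-1/2}$, we obtain on this event
\[
\lambda\Big[\frac{\Gamma+W}{1+\lambda p}-\Psi-W_0\Big]\ge\frac{\iota}{H\sqrt p}-(2C+4).
\]
By Lemma~\ref{lem:tail}, the event has probability at most $\exp(2C+4-\iota/(H\sqrt p))$. A union bound over the at most $M$ branches finishes the proof, since $p$ is sufficiently small.
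\end{proof}

\subsection{Step 4: The Stage Game and Simulation}
The \emph{stage game} has one player, and replaces the open smooth arms by the tree $\T_0$. In stage $0$ the player receives the tokens and the expected credit of $I_0$. It also receives a Poisson number of free tokens of each type, with mean $\gamma$. In each stage $j=1,\dots,H$ it makes three choices at once.
\begin{enumerate}
\item It moves down an edge of $\T_0$, or leaves the tree for good. It is paid the gain of the label. After the stage it receives independent Poisson numbers of tokens, whose means are the hazards of the label.
\item It uses some amount of stock of each class, in multiples of $\iota$. An amount $x$ of class $k$ pays $xk\alpha$. The cumulative amount of a class may exceed neither $1$ nor the total of that class in the tokens held.
\item It makes some number of plays of each slow or lumpy arm.
\end{enumerate}
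Lumpy outcomes are read at the end of stage $j$, and slow outcomes at the end of stage $j+\lceil\delta_i/D'\rceil$. Reading stops at a terminal state and uses the largest permitted allowance. Outcomes still due after stage $H$ are read in a final move, with allowance equal to the number of later plays made. For each group of readings, the player is paid the conditional expectation of its credit.

The \emph{total load} of a stage is the sum of the label's loads, the stock used, and $1/T$ for each slow or lumpy play. The \emph{score} is
\[
\min\{C,\text{total pay}\}\cdot\prod_j\chi(\text{total load of stage }j),
\]
where $\chi$ is $1$ up to $(1+\alpha)D/T$, is $0$ from $(1+2\alpha)D/T$ on, and is linear in between.

The game consists of independent controlled Markov chains. Each slow or lumpy arm is one chain, which records the last state read and the number of plays in each stage. It has polynomially many states. One further chain records the tree node, the stock used, and the token counts capped at $1/\xi$. By Theorem~\ref{thm:game} in the appendix, a strategy within $\alpha$ of optimal can be computed in polynomial time.

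\begin{lemma}\label{lem:sim}
The value of the stage game is at least $\OPT'-O(\alpha)$.
\end{lemma}
\begin{proof}
The player simulates the run $\pi$ of Lemma~\ref{lem:opt}. It draws the coins of $\pi$ once, and lets $\pi$ idle on impossible histories. It keeps a time $t$ up to which the run is \emph{confirmed}. In each stage it simulates the next $D$ steps as follows.

\smallskip\noindent\emph{Smooth arms.} The player draws their outcomes itself, following Step 3. Each unread play that $\pi$ makes on an open arm, up to depth $m$, is ordered in its round. It is read at the end of that round, before $\pi$ needs it. Confirmed plays left unread by an earlier stage are ordered in round $0$. They lie in the last $\beta'T+1$ confirmed steps. The stage is cut short, in a \emph{break}, when its total hazard reaches $\gamma/2$.

\smallskip\noindent\emph{Tokens.} Take independent Poisson processes $\Pi_\tau$ of rate one. The player may view its Poisson tokens of type $\tau$ as the points of $\Pi_\tau$ in an initial interval, whose length is $\gamma$ plus the hazards of the past labels. For a reading with hazards $(q_\tau)$, it takes the next unused interval of length $q_\tau$ from each $\Pi_\tau$. It then draws the reading, and any closing, under the Le Cam coupling with the counts in these intervals.

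These intervals are already known to the player, because $\gamma/2+p+H\iota\le\gamma$. The simulation never consults the unused parts of the processes, so the outcomes have the correct law. Unless a coupling fails, the player already holds every token in $U$ that arises during the stage.

\smallskip\noindent\emph{Slow arms.} Suppose that $\pi$ is due to know, in stage $j'$, the outcome of a play simulated in stage $j$. Then $\delta_i<(j'-j+1)D$. Since $\delta_i>\beta T$, we have $\delta_i/D\ge\delta_i/D'+3$. So $j'>j+\lceil\delta_i/D'\rceil$, and the outcome has been read.

\smallskip\noindent\emph{Lumpy arms.} The player guesses that all unread outcomes are zero.

\smallskip\noindent\emph{The move.} In stage $j$ the player takes the branch $(\sigma,\T_j)$, where $\sigma$ is the statistic rounded down. It makes those slow and lumpy plays of $\pi$ that it has not made before. It \emph{requests} each new stock item that $\pi$ plays on an arm that is already closed. It uses as much of the requested stock as the rules allow.

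If a lumpy outcome read at the end of the stage is nonzero, the stage is a \emph{repeat}: $t$ stays unchanged, and all outcomes obtained are kept for the next attempt. Otherwise the guesses were right, and $t$ advances.

Let $A$ be the running total of the unrounded gains, the pay for $I_0$ and for slow and lumpy readings, and the value of the requested items. The simulation ends when $t>T_0+\beta'T$ or when $A$ reaches $C$. The player submits the current stage and then stays idle.

Each slice orders at most $\alpha^2D+2\beta'T+2$ plays, and the gain of a stage is at most $C+p$. So $\sigma$ is a label. The total load of a stage is at most $(D+\beta'T+1)/T$, so $\chi=1$. The hazard over all stages is at most $d(1/\gamma+1)$, so there are at most $K$ breaks.

\smallskip\noindent\emph{Failures.} The following events have total probability at most $\alpha/C$. The player abandons the simulation if either of the first two occurs.
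\begin{enumerate}
\item A required branch is missing. By Lemma~\ref{lem:tree} this has probability at most $\gamma$.
\item There are more than $K$ repeats. By (a), the first nonzero outcome of a lumpy arm earns at least $\beta/\rho$. So does every later one that is read, except possibly the last. The lumpy plays in the game form a feasible policy with horizon $T_1$, and earn at most $1$ in expectation. Hence the probability is at most $2\rho/(\beta K)$.
\item A coupling fails. This has probability at most $pd(1/\gamma+1)$.
\item The player holds fewer than $1/\xi$ tokens of a type outside $U$. Those tokens include the ones from $I_0$ and from a fixed interval of $\Pi_\tau$, with total mean at least $1/\gamma$ and variance at most the mean. The probability is $O(d\gamma)$.
\item Property (\ref{eq:round}) fails.
\end{enumerate}
Assume that none of them occurs. The simulation then ends within $H$ stages. For a type outside $U$, the tokens held fill every class in its support to $1$. By (\ref{eq:round}), the stock used in each class therefore falls short of the request by at most $\xi^{1/3}+H\iota$. So the score is at least $\min\{C,A\}-O(\alpha)$.

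\smallskip\noindent\emph{Allowances.} Assume also that $A$ stays below $C$. We check that each reading of $\pi$ is made by the player with at least the same allowance. If stage $j$ starts with confirmed time $t$, then $t_j\le t+O(\alpha)T$, because $KD\le\alpha T$. Hence
\[
T_1-t_j\ge\max\{0,T_0-t\}+\eps T/4 .
\]
A smooth or lumpy outcome that the player reads in stage $j$ belongs to a play that $\pi$ makes no earlier than step $t-\beta'T-1$. Its allowance in $\pi$ is thus at most $T_0-t+\beta'T+1$.

Now consider play $k$ of a slow arm $i$, and let $N_i(t')$ count the plays of $\pi$ on this arm up to step $t'$. The quantity $N_i(t')-k+\max\{0,T_0-t'\}$ is nonincreasing in $t'$. The allowance in $\pi$ is its value at some $t'\ge t$. The player's allowance is at least its value at $t$, and this includes the final move.

\smallskip\noindent\emph{Value.} Define $Z^*$ like $A$, with the actual credits in place of their conditional expectations. Under the assumptions above, $Z^*$ covers all of the credit $Z$ of $\pi$, except for stock played before its arm is closed. This concerns at most $1/\eta$ arms and $\beta'T+1$ items per arm, each worth at most $L/(\alpha T)$. So $Z\le Z^*+\alpha$.

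Each increment of $A$ is known before the matching increment of $Z^*$, and equals its conditional mean. So the part of $Z^*$ collected while $A<C$ has expectation at most $\E\min\{C,A\}$. It follows that
\[
\E\min\{Z,L^2\}\le\E\min\{C,A\}+\alpha+L^2\big(\Pr[A\ge C]+\alpha/C\big)\le(1+\alpha)\E\min\{C,A\}+2\alpha .
\]
Lemmas~\ref{lem:book} and~\ref{lem:opt}, together with $\OPT'\le1$, complete the proof.
\end{proof}

\subsection{Step 5: Combining the Policies on One Schedule}
The final policy follows the computed strategy, and runs the plan for $\T_0$ along the edges that the strategy selects. It reports to the strategy the tokens of $I_0$ and, in each later stage, the real tokens with types in $U$. It reports no free tokens. It stops if the strategy proposes a total load above $(1+2\alpha)D/T$. An amount $x$ of stock is executed as $xT$ plays that book items of that class, as long as such items remain.

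Stage $0$ takes at most $m|I_0|+\beta'T\le D'$ steps. Every later stage is scheduled as follows.
\begin{enumerate}
\item Time is divided into \emph{frames}. In a frame each open arm asks for at most one play. The frame lasts $f$ steps, or longer if that is needed to serve all the arms that ask. Arms measure time as if each frame took $f$ steps.
\item Each open arm draws an independent uniform offset from among $\alpha D/f$ frames. It begins a round once the round's starting time plus the offset has passed and its previous round is complete. After making plays it waits $\lceil\delta_i/f\rceil$ frames before reading them. Stored outcomes need no new plays and no waiting.
\item An arm with $\delta'_i=0<\delta_i$ fetches ahead. When it needs new plays, having ordered $k$ so far in the stage, it makes $\lfloor\alpha^2k\rfloor$ additional ones, up to depth $m$.
\item Stock, slow and lumpy plays fill the idle steps, and any that remain follow the last frame. Arms that became hot are then played to depth $m$. After a wait of $\beta'T$ steps, these arms are closed. The slow and lumpy outcomes that are due are read at time $t_j$.
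\end{enumerate}
If this does not finish in $D'$ steps, the policy stops. It is therefore a booked run that respects the true delays.

\begin{lemma}\label{lem:sched}
For each edge of $\T_0$ there is an event, determined by the outcomes and coins of the smooth arms, outside which the stage for that edge finishes in time. The event has probability at most $p$, even conditional on the outcomes and coins of any one arm.
\end{lemma}
\begin{proof}
Fix the path to the edge. The arms are then independent, and their expected statistics are within $2\iota$ of the label.

First we bound how far an arm falls behind its offset schedule, in its own measure of time. If $\delta'_i=\delta_i$, a round with $k\ge1$ plays adds at most $2kf$ to the lag, and round $0$ may add $\delta_i$ more. An arm that fetches ahead waits $O(\alpha^{-2}\log T)$ times, and $\delta_i\log T\le\beta'T$. In both cases the lag is $O(fm+\beta'T/\alpha^2)\le\alpha^2D$. So $(1+O(\alpha))D/f$ frames suffice.

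A given frame can receive plays only from rounds that start in a window of length $(\alpha+O(\alpha^2))D$. By the bound on slice loads, these rounds order at most $(1+O(\alpha))\alpha D$ plays in expectation. Fetching ahead adds $O(\alpha^2D)$. The offset puts each such play in the given frame with probability at most $f/(\alpha D)$.

The demand in a frame is thus a sum of independent indicators with mean at most $(1+O(\alpha))f$. Its expected excess over the mean is $O(\sqrt f)$. By Markov's inequality, the frames last at most $(1+O(\alpha))D$ steps, except with probability $O(1/(\alpha\sqrt f))$.

Each arm makes at most $m$ plays in the frames. By Chebyshev's inequality, the number of these plays is at most $T$ times the sum of the label's loads, plus $O(\alpha)D$, except with probability $O(m/(\alpha^2D))$. The other plays fill idle steps first, so they too end within $(1+O(\alpha))D$ steps.

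The allowance is at least $\eps T/4$ and $g$ is concave. So closing a hot arm yields, in expectation, at least $\eps p/4$ in tokens from $U$ and credit together. The expected number of hot closings is therefore $O(dC/(\eps p))$. They need at most $\alpha D$ plays, except with probability $O(dCm/(\eps p\alpha D))$.

The three failure probabilities sum to less than $p$. Conditioning on one arm changes the demand by at most one per frame and the work by at most $m$, so the bounds persist. This fixes the constant $A_0$.
\end{proof}

\begin{lemma}\label{lem:exec}
The expected credit of the final policy is at least the expected score of the strategy, minus $O(\alpha)$.
\end{lemma}
\begin{proof}
First consider the \emph{ideal run}, in which no stage runs out of time. We compare, in total variation, what the strategy observes in this run and in the game.

Removing the free tokens costs at most $d\gamma$. Replacing the Poisson means by the plan's exact expected hazards costs at most $2\iota dH$. Along a fixed path of the tree the open arms are independent, and each produces a reported token with probability at most $p$. By the Le Cam coupling, the token counts by stage and type are within $pHd(C+2)$ of independent Poisson variables. Every transcript determines a path, and the law of the counts along that path determines its probability. Summing over paths costs $O(MpHdC)$. Since the score is at most $C$, its expectation changes by $O(\alpha)$.

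The score is at most the pay for the moves that are executed. We compare this pay with the credit. For $I_0$ and for the slow and lumpy arms, they agree in expectation. For stock, the expected shortfall is $O(\alpha)$ by (\ref{eq:round}).

The credit of an open arm $i$ on an edge $e$ is a function of its own outcomes and coins. It is nonzero only if the arm is still open at the start of $e$. In that case the run executes $e$ exactly when the run with the token of $i$ suppressed does. The latter event is independent of arm $i$, and has probability at least $\Pr[e\text{ is executed}]-p$. So the expected credit of these arms falls short of the gains paid by at most $2\iota H+pM(C+2)\le\alpha$.

Finally, let $\mathcal B$ be the union of the events of Lemma~\ref{lem:sched}. Outside $\mathcal B$ the real and ideal runs coincide. Given any one smooth arm, $\mathcal B$ has probability at most $Mp$. So the smooth readings lose at most $Mp\,(M(C+2)+4)$ on $\mathcal B$. Given all the smooth arms, the slow and lumpy arms form a booked run, whose expected credit is at most $4$ by Lemma~\ref{lem:book}. The stock used is never worth more than $L/\alpha$. The total loss on $\mathcal B$ is thus at most $\alpha$.
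\end{proof}

By Lemmas~\ref{lem:sim} and~\ref{lem:exec}, the final booked run has expected credit at least $\OPT'-O(\alpha)$. Lemma~\ref{lem:book} turns it into a policy with horizon $T$ and reward at least $\OPT'-O(\alpha)$. By Step 1, this proves Theorem~\ref{thm:main}.

\appendix
\section{Solving Games with Few Stages}
For completeness we prove the tool used in Step 4. It is a backward induction on additive signatures, in the spirit of~\cite{LY,FLX}. The notation in this appendix is local.

\begin{theorem}\label{thm:game}
Fix $H$, $k$, $\nu>0$ and a continuous function $F$ on the compact cube $[0,\infty]^k$. Suppose we are given $n$ explicit finite controlled Markov chains, in which each action emits a vector in $[0,\infty)^k$. Every state has an action that emits $0$ and leads to an absorbing state $\bot$, which emits nothing. In each of $H$ stages a player sees all the states and picks an action for each chain, and the chains move independently. The score is $F$ of the sum of all emissions. Then a strategy within $\nu$ of optimal can be computed in polynomial time.
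\end{theorem}

In the stage game the emissions are the pay and the loads of the stages. Moving to $\bot$ means abandoning a chain, which the final policy is also free to do.

A \emph{menu} is a finite subset of $[0,\infty)^k$ that contains $0$. A \emph{selection} from a family of menus picks one vector from each. Two vectors are \emph{$(\Lambda,\nu)$-close} if their coordinates differ by at most $\nu$ after being capped at $\Lambda$.

\begin{lemma}\label{lem:menu}
For all $k$, $\Lambda\ge1$ and $\nu\in(0,1)$ there are $k'$, $\Lambda'$ and a polynomial time map $\psi$ from menus to $[0,\infty)^{k'}$, with $\psi(\{0\})=0$, such that the following holds. If $\sum_i\psi(M_i)$ and $\sum_i\psi(M'_i)$ are $(\Lambda',\nu)$-close, then the sum of any selection from $(M_i)$ is $(\Lambda,5\nu)$-close to the sum of some selection from $(M'_i)$.
\end{lemma}
\begin{proof}
We use the $\ell_1$ norm. For $0\le l\le k\Lambda/\nu$ put
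\[
\zeta_0=1,\qquad N_l=\lceil k\Lambda/\zeta_l\rceil,\qquad\zeta_{l+1}=\nu/(k+N_l).
\]
For a set $A$ of coordinates, let $M^A$ consist of the nonnegative vectors obtained from $M$ by lowering coordinates in $A$. For each pair $(A,l)$, the vector $\psi(M)$ has two groups of entries.
\begin{itemize}
\item Split $[0,\Lambda]^k$ into boxes of diameter at most $\nu/N_l$. For each union of boxes, record by $1$ or $0$ whether it contains a vector of $M^A$ with norm above $\zeta_l$.
\item For each $y$ in a grid on $[-2,1]^k$ with mesh $\nu/(k\Lambda)$, record
\[
h_y(M)=\max\{y\cdot v:\ v\in M^A,\ \|v\|\le\zeta_{l+1}\}\ge0 .
\]
\end{itemize}
Let $\Lambda'$ be an integer larger than all the $N_l$.

Given a selection from $(M_i)$, let $A$ be the set of coordinates in which its sum is at least $\Lambda$. Lower the vectors so that the sum is exactly $\Lambda$ in these coordinates. The norms now total at most $k\Lambda$. So for some $l$, the vectors with norm in $(\zeta_{l+1},\zeta_l]$ total at most $\nu$. Discard them.

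At most $N_l$ vectors have norm above $\zeta_l$. By the first group of entries and Hall's theorem, distinct menus $(M'_i)^A$ supply vectors in the same boxes. Their total error is at most $\nu$.

Let $s$ be the sum of the vectors of norm at most $\zeta_{l+1}$. For $y\in[-1,1]^k$, round $y$ down to a grid point $y'$. All vectors are nonnegative, so $h_{y'}\le h_y$, and
\[
y\cdot s-\nu\le y'\cdot s\le\min\Big\{k\Lambda,\sum_ih_{y'}(M_i)\Big\}\le\sum_ih_y(M'_i)+\nu .
\]
By separation, $s$ is within $2\nu$ of a sum of convex combinations of small vectors, one combination from each $(M'_i)^A$. By the Shapley--Folkman lemma~\cite{Starr}, the same sum can be written so that all but $k$ of these combinations are single vectors. Replace the $k$ exceptions by $0$, and give the matched menus their large vectors instead of their small ones. This adds an error of at most $(k+N_l)\zeta_{l+1}=\nu$.

The total error is at most $5\nu$. Undoing the lowering only raises coordinates in $A$, which are already at least $\Lambda-5\nu$.
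\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Let $V_h(z,u)$ be the optimal value after $h$ stages, given past emissions $z$ and states $u=(u_i)$. We show by backward induction that $V_h$ is uniformly within $O((H-h)\nu)$ of
\[
F_h\Big(z,\sum_i\phi_h(u_i)\Big).
\]
Here $F_h$ is continuous on a compact cube $[0,\infty]^{k_h}$ and does not depend on the instance. The map $\phi_h\ge0$ is computable in polynomial time, and $\phi_h(\bot)=0$. For $h=H$ take $F_H=F$.

By the Weierstrass theorem, $F_{h+1}$ is within $\nu$ of a fixed polynomial in the quantities $e^{-x}$, where $x$ ranges over its coordinates. By independence, the expectation of each monomial after one stage is a function of $z$ times one factor per chain. For an action $a$ of chain $i$, list the negative logarithms of its factors in a vector $v_i(a)\ge0$. We compute these vectors to inverse polynomial precision, and the action leading to $\bot$ gives exactly $0$. The value of choosing the actions $(a_i)$ is then within $O((H-h)\nu)$ of
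\[
Q_h\Big(z,\sum_iv_i(a_i)\Big)
\]
for a fixed function $Q_h$ that is continuous on its compact cube.

Let $M_i$ be the menu of the vectors $v_i(a)$ available at $u_i$, and let $\Phi(z,(M_i))$ be the maximum of $Q_h$ over selections. Put $\phi_h(u_i)=\psi(M_i)$, with $\psi$ from Lemma~\ref{lem:menu} at sufficiently high accuracy. By that lemma and uniform continuity, there is $\nu'>0$ such that $\Phi$ changes by at most $\nu$ when $(z,\sum_i\psi(M_i))$ moves by at most $\nu'$ in a fixed metric on the cube. Define
\[
F_h(x)=\inf\Big\{\Phi(z,(M_i))+\frac{2\|Q_h\|_\infty}{\nu'}\,\mathrm{dist}\Big(x,\big(z,\textstyle\sum_i\psi(M_i)\big)\Big)\Big\},
\]
where the infimum is over all $z$ and all finite families of menus. This function is continuous and approximates $\Phi$ to within $\nu$, which completes the induction.

The strategy maximizes $Q_h$ to within $\nu$ in each stage. This is a knapsack dynamic program in constant dimension, over capped sums rounded to a small constant multiple of $1/n$. The functions $Q_h$ depend only on the fixed parameters and are built into the algorithm. The total loss is $O(H^2\nu)$, and rescaling $\nu$ proves the theorem.
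\end{proof}

\end{document}
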